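# An optimal second law of information thermodynamics for systems without bipartite structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov diffusion $(X,Y)$ with correlated noises, Chétrite, Rosinberg, Sagawa and Tarjus showed that the entropy production rate of $X$ is at least the difference of the forward and backward transfer entropy rates from $Y$ to $X$. We replace this inequality by a one-parameter family of second laws for the single-time-step rates. The family holds when $X$ is a regular diffusion whose noise amplitude does not depend on $Y$, and for finite-state jump processes with simultaneous transitions. In neither case must the joint process be Markovian. Its envelope is optimal: given the transition rates of $X$, or a smooth force field on a periodic domain, and any compatible positive stationary distribution, some dynamics of $Y$ attains it. It follows that such a diffusing subsystem converts at most half of the backward transfer entropy into negative entropy production. We also find the sharp fraction for jump processes with bounded rate enhancement. For smooth elliptic Markov diffusions, we derive the associated fluctuation relations on periodic domains and, under boundedness assumptions, extend the original law to noise amplitudes that depend on $Y$, for which both rates diverge.

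## I. Introduction

A molecular sensor, a motor or a gene circuit can use its correlations with the variables that control it to absorb heat from its surroundings. The second law of information thermodynamics limits this effect. Its usual form assumes a *bipartite* dynamics, in which two subsystems $X$ and $Y$ have independent noises and never jump together. The entropy production (EP) rate $\sigma_X$ of $X$ is then bounded below by its learning rate [1–3]. In a cell, however, one reaction often changes two species at once, and different species feel the same environmental noise.

Chétrite, Rosinberg, Sagawa and Tarjus [4] removed the bipartite assumption for Markov diffusions. Their second law is $\sigma_X\ge\overline{\mathcal T}-\overline{\mathcal T}^\dagger$, where $\overline{\mathcal T}$ and $\overline{\mathcal T}^\dagger$ are the forward and backward transfer entropy (TE) rates of Table I. It requires the noise amplitude of $X$ to be independent of $Y$. Its non-Markovian extension and the associated fluctuation relations were left open.

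The backward TE is due to Ito [5]. Linear inequalities of the same type hold in discrete time [5,6], and other non-bipartite decompositions of the EP are given in [7]. For bipartite dynamics, nonlinear refinements are now known that involve a current variance [8] or a Fisher information [9]. The strongest bound of the second kind known to us is that of Cho and Jeong [10], who list the non-bipartite case as a direction for future work.

Here we ask which values of $\sigma_X$ are actually compatible with the TE rates. Our results are the following.

1) Let $X$ be a regular diffusion whose drift is a function of $(X_t,Y_t)$ and whose noise amplitude does not depend on $Y$. For an otherwise arbitrary process $Y$ with $\overline{\mathcal T}^\dagger<\infty$, we prove
$$\sigma_X\ \ge\ \overline{\mathcal T}-\overline{\mathcal T}^\dagger+\Big(\sqrt{\overline{\mathcal T}}-\sqrt{\overline{\mathcal T}^\dagger}\Big)^2+\bar\sigma_X ,$$
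together with an upper bound. Here $\bar\sigma_X\ge0$ is the apparent EP rate of $X$. For bipartite Markov diffusions the pair of bounds is equivalent to the inequality of [10].

2) For finite-state jump processes, Markovian or not, we prove the corresponding law. It takes the form of a Legendre transform.

3) Both laws are optimal in the steady state for each subsystem separately (on a periodic domain in the diffusive case). One may fix the force or the rates of $X$ and the joint distribution, and still reach equality by choosing the dynamics of $Y$.

4) In the setting of 1), $-\sigma_X\le\overline{\mathcal T}^\dagger/2$. If $Y$ enhances the jump rates of $X$ by at most a factor $K$, then $1/2$ is replaced by $1/\lambda_K$, where $K^{\lambda_K}-1=\lambda_KK\ln K$. These constants are sharp.

5) For smooth elliptic Markov diffusions on a periodic domain, we derive a family of integral fluctuation relations.

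6) For uniformly elliptic Markov diffusions with bounded smooth data, the law of [4] remains true when the noise amplitude of $X$ depends on $Y$, provided that the two TEs are subtracted before the continuous-time limit is taken.

| Symbol | Name | Definition |
|---|---|---|
| $\overline{\mathcal T}$ | Single-time-step TE rate | $\lim I_h/h$ |
| $\overline{\mathcal T}^\dagger$ | Single-time-step backward TE rate | $\liminf I_h^\dagger/h$ |
| $\Delta$ | Net rate | $\lim\,(I_h-I_h^\dagger)/h$ |

*Table I. Information measures from $Y$ to $X$. The limits are for $h\to0^+$, and $I_h$, $I_h^\dagger$ are defined in Eq. (1).*

Section II fixes the notation and recalls the law of [4]. Diffusions are treated in Sec. III and jump processes in Sec. IV. Section V works out the Ornstein–Uhlenbeck case and shows that the multi-time-step rates alone allow no such improvement. Section VI is a summary, and the proofs are in the Appendices.

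## II. Setup and reminder of the linear second law

### A. Information measures

We write $\mathbf Z_t=(X_t,Y_t)$ for $0\le t\le t_f$. The law of $\mathbf Z_t$ is $P_t$, that of $X_t$ is $p_t$, and $S_X$ is the Shannon entropy of $X_t$. We set $k_B=1$. For a function $g(x,y)$, $\bar g(x)$ denotes its conditional mean given $X_t=x$. The rates of Table I are built from the conditional mutual informations
$$I_h=I(Y_t:X_{t+h}\mid X_t),\qquad I_h^\dagger=I(Y_{t+h}:X_t\mid X_{t+h}).\tag{1}$$
The multi-time-step rates $\mathcal T$ and $\mathcal T^\dagger$ use whole past and future trajectories instead [4]. They appear only in Sec. V.

### B. Diffusion processes and entropy production

Let $X_t$ live in $\mathbb R^n$ or on a flat torus, and obey the Itô equation
$$dX_t=F_t(X_t,Y_t)\,dt+\sqrt{2D_t(X_t)}\,dW_t .\tag{2}$$
The process $Y$ takes values in any standard Borel space, and $\mathbf Z$ is progressively measurable for a filtration in which $W$ is a Brownian motion. Thus $Y$ may be driven by $W$, jump, have memory or depend on hidden variables. We call the process *regular* if:

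- **(R1)** $D_t(x)$ is uniformly positive definite, smooth, and bounded together with its derivatives.
- **(R2)** $X_0$ has moments of all orders, and $t\mapsto F_t(\mathbf Z_t)$ is continuous in every $L^q$, $q<\infty$.
- **(R3)** $\ln p_t(x)$, $\bar F_t(x)$ and $\mathrm{Cov}(F_t\mid X_t=x)$ are smooth in $(t,x)$, and they and their derivatives grow at most polynomially.

The EP rate is $\sigma_X=d_tS_X+\sigma_X^B$. The entropy flow to the bath is the Stratonovich product
$$\sigma_X^B=\lim_{h\to0^+}\frac1{2h}\big\langle[f_t(\mathbf Z_t)+f_{t+h}(\mathbf Z_{t+h})]\cdot(X_{t+h}-X_t)\big\rangle,\qquad f=D^{-1}(F-\nabla_x\!\cdot D).\tag{3}$$
For vector fields we write $(b,c)=\langle b\cdot D^{-1}c\rangle$ and $\|b\|^2=(b,b)$. We also set
$$a=F-\bar F,\qquad \bar v=\bar F-p^{-1}\nabla_x\!\cdot(Dp),\qquad \bar\sigma_X=\|\bar v\|^2 .\tag{4}$$
The apparent EP rate $\bar\sigma_X$ is what an observer would infer from the marginal current of $X$.

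### C. The linear second law

As in [4], a label on the left of an equation records an extra assumption. The label **S** means a steady state. The label **M** means that $\mathbf Z$ is a Markov diffusion with a positive definite diffusion matrix, which is either a stationary Ornstein–Uhlenbeck process or has smooth coefficients and a smooth positive density on a torus.

For a Markov diffusion, let $\mathbf F=(F,F_Y)$ be the drift and $\mathbf D$ the diffusion matrix, with blocks $D$, $D_{XY}$, $D_{YY}$. The current velocity is $\mathbf v=\mathbf F-P^{-1}\nabla\cdot(\mathbf DP)$, and its $X$ component is $v$. The time-reversed process is a diffusion with the same $\mathbf D$ and drift $\mathbf F^*=\mathbf F-2\mathbf v$ [11]. Putting $a^*=F^*-\bar F^*$, we have $v=\bar v+\frac12(a-a^*)$.

The formulas of [4], which are recovered in Appendix A, can then be arranged as
$$(\mathbf M)\qquad \overline{\mathcal T}=\tfrac14\|a\|^2,\qquad \overline{\mathcal T}^\dagger=\tfrac14\|a^*\|^2,\qquad \sigma_X=\bar\sigma_X+2\overline{\mathcal T}-\tfrac12(a,a^*).\tag{5}$$
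They give the second law of [4],
$$(\mathbf M)\qquad \sigma_X=\overline{\mathcal T}-\overline{\mathcal T}^\dagger+\|v\|^2\ \ge\ \overline{\mathcal T}-\overline{\mathcal T}^\dagger .\tag{6}$$
In [4], a term $\nabla_y\cdot D_{XY}$ is subtracted from the drift in the definition of $\sigma_X^B$, and a compensating term appears in the inequality. Combining the two gives Eqs. (3) and (6).

## III. Second law for diffusion processes

### A. A family of second laws

Our first result is proved in Appendix A.

*Let the process (2) be regular, and let the limit (3) exist at time $t$. Then $\overline{\mathcal T}$ exists and equals $\frac14\|a\|^2$, and*
$$\overline{\mathcal T}^\dagger\ \ge\ \lambda\,\big(\overline{\mathcal T}+\bar\sigma_X-\sigma_X\big)-\lambda(\lambda-1)\,\overline{\mathcal T}\qquad\text{for all }\lambda\in\mathbb R.\tag{7}$$
*When $\overline{\mathcal T}^\dagger$ is finite, this is equivalent to*
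$$\big|\sigma_X-\bar\sigma_X-2\overline{\mathcal T}\big|\ \le\ 2\sqrt{\overline{\mathcal T}\;\overline{\mathcal T}^\dagger}.\tag{8}$$

The equivalence is the discriminant condition for a quadratic polynomial in $\lambda$. No Markov property, stationarity or joint density is assumed. Since (7) is linear in the rates, (8) also holds for their time integrals when these are finite.

The lower half of (8) is
$$\sigma_X\ \ge\ \overline{\mathcal T}-\overline{\mathcal T}^\dagger+\Big(\sqrt{\overline{\mathcal T}}-\sqrt{\overline{\mathcal T}^\dagger}\Big)^2+\bar\sigma_X .\tag{9}$$
This is strictly stronger than (6) whenever the bound in (6) is nonzero. Taking $\lambda=2$ in (7) eliminates the forward rate:
$$-\sigma_X\ \le\ \tfrac12\overline{\mathcal T}^\dagger-\bar\sigma_X .\tag{10}$$
In a steady state with a single bath, $-\sigma_X$ is the rate of heat absorption divided by the temperature. At most half of the backward TE can therefore be used in this way.

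To compare with the Fisher-information bounds, define for a Markov diffusion
$$s=D\big[\nabla_x\ln P(y|x)+P^{-1}\nabla_y\!\cdot(D^{-1}D_{XY}P)\big],\qquad \mathcal F=\|s\|^2 .\tag{11}$$
The formula for $\mathbf F^*$ gives $a+a^*=2s$. Expanding $\mathcal F$ and using (5), we find
$$(\mathbf M)\qquad \mathcal F\,(\sigma_X-\bar\sigma_X-\Delta)-\Delta^2=4\overline{\mathcal T}\,\overline{\mathcal T}^\dagger-\big(\sigma_X-\bar\sigma_X-2\overline{\mathcal T}\big)^2.\tag{12}$$
If $D_{XY}=0$, then $\Delta$ is the learning rate and $\mathcal F$ is the conditional Fisher information weighted by $D$. Non-negativity of the left side of (12) is then the inequality of [10]. Thus (8) contains that result, and extends it to correlated noises and to partners for which no Fisher information is defined.

### B. Optimality

The fields $F$, $D$ and $P$ determine $\overline{\mathcal T}$ and $\bar\sigma_X$. For a bipartite Markov process they also determine $\sigma_X$ and $\overline{\mathcal T}^\dagger$. Once noise correlations are allowed, (8) is the only constraint on this last pair.

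*Let $F(x,y)$, $D(x)>0$ and a density $P(x,y)>0$ be smooth on a product of two tori, and satisfy the necessary stationarity condition $\nabla_x\cdot(p\bar v)=0$. Then every pair $(\sigma_X,\overline{\mathcal T}^\dagger)\in\mathbb R\times[0,\infty)$ obeying (8) is realized by a stationary elliptic Markov diffusion with these $F$, $D$ and $P$.*

The construction is given in Appendix B.

### C. Fluctuation relations

Assume **M** on a torus, and put $u=\frac12D^{-1}a$ and $u^*=\frac12D^{-1}a^*$. All integrals below run over $[0,t_f]$. Let $\int\phi\cdot d^-X$ be the limit of $\sum_k\phi_{t_{k+1}}(\mathbf Z_{t_{k+1}})\cdot(X_{t_k}-X_{t_{k+1}})$, which is the Itô integral along the reversed process. Define
$$\begin{aligned}\mathcal E[\phi]&=\int\phi\cdot(dX-\bar F\,dt)-\int\phi\cdot D\phi\,dt,\\ \mathcal E^*[\phi]&=\int\phi\cdot(d^-X-\bar F^*dt)-\int\phi\cdot D\phi\,dt .\end{aligned}\tag{13}$$

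The fluctuating TEs are $\tau=\mathcal E[u]$ and $\tau^\dagger=\mathcal E^*[u^*]$, with means $\int\overline{\mathcal T}dt$ and $\int\overline{\mathcal T}^\dagger dt$. The functional $\mathcal A=\int u\cdot Du\,dt$ has the same mean as $\tau$. The fluctuating EP is $\Sigma=\ln[p_0(X_0)/p_{t_f}(X_{t_f})]+\int f\circ dX$, and $\bar\Sigma$ is the same expression with $\bar f$ in place of $f$.

We show in Appendix B that, for every real $\lambda$,
$$\Big\langle\exp\big[\lambda(\tau+\bar\Sigma-\Sigma)-\lambda(\lambda-1)\mathcal A-\tau^\dagger-R\big]\Big\rangle=1,\tag{14}$$
both for $R=\bar\Sigma$ and for $R=-2\lambda\int u\cdot\bar v\,dt$. The second choice has zero mean, so Jensen's inequality returns the time integral of (7). The first choice with $\lambda=1$ gives
$$\big\langle e^{-\Sigma+\tau-\tau^\dagger}\big\rangle=1 .\tag{15}$$
This is the fluctuation relation behind (6). Its bipartite counterparts, written with the information flow, are in [12,13].

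### D. Noise amplitude depending on the other subsystem

We now allow $D=D_t(x,y)$. Both TE rates are then infinite unless $D$ is independent of $y$ [4], so (6) has no meaning as it stands.

In this subsection $\mathbf Z$ is a Markov diffusion in Euclidean space with finite second moments and uniformly positive definite $\mathbf D$. We assume that $\mathbf F$, $\mathbf D$ and $\nabla\ln P$ are smooth in $(t,\mathbf z)$ and bounded together with all their derivatives. The entropy flow is defined by the log-ratio
$$\sigma_X^B=\lim_{h\to0^+}\frac1h\Big\langle\ln\frac{P(X_{t+h}\mid\mathbf Z_t)}{P^R(X_t\mid\mathbf Z_{t+h})}\Big\rangle .\tag{16}$$
Here $P^R(\cdot\mid\mathbf z)$ is the law of $X$ after a time $h$, starting from $\mathbf z$, when the protocol $(\mathbf F,\mathbf D)$ is run from $t+h$ back to $t$. Let $\widetilde\nabla=\nabla_x+D^{-1}D_{XY}\nabla_y$, and let $s$ be given by (11).

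*Under these assumptions the limits defining $\Delta$ and $\sigma_X^B$ exist and are finite, and*
$$\Delta=(v,s),\qquad \sigma_X^B=(v,\,F-\widetilde\nabla\cdot D),\qquad \sigma_X=\Delta+\|v\|^2 .\tag{17}$$

This is proved in Appendix C. Hence $\sigma_X\ge\Delta$, and the Cauchy–Schwarz inequality gives $\mathcal F(\sigma_X-\Delta)\ge\Delta^2$. If $D=D(x)$ or $D_{XY}=0$, then $\widetilde\nabla\cdot D=\nabla_x\cdot D$ and $\sigma_X^B$ takes its usual form.

## IV. Second law for jump processes

### A. General inequality and optimality

Let $X$ and $Y$ take finitely many values, with $P_t>0$. We assume that, for $\mathbf z\ne\mathbf z'$,
$$P(\mathbf Z_t=\mathbf z,\mathbf Z_{t+h}=\mathbf z')=h\,\Phi(\mathbf z,\mathbf z')+o(h).$$
Both components may change together, and no Markov property is required.

The rates of $X$ are $w(x'|x,y)=\sum_{y'}\Phi((x,y),(x',y'))/P(x,y)$. We assume that they are positive for all $y$ on a symmetric set $E$ of pairs $x\neq x'$, and zero elsewhere. Sums without indices run over $(x,x')\in E$. The jump analogue of (16) is
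$$\sigma_X^B=\sum_{\mathbf z,\mathbf z':\,(x,x')\in E}\Phi(\mathbf z,\mathbf z')\ln\frac{w(x'|x,y)}{w(x|x',y')},\tag{18}$$
which reduces to the standard expression [2,3] for a bipartite process.

Let $\langle\cdot\rangle_x$ be the average over $P(y|x)$, and let $\phi_{xx'}=p(x)\langle w(x'|x,\cdot)\rangle_x$ be the marginal flux. Define
$$r_{xx'}(y)=\frac{w(x'|x,y)}{\langle w(x'|x,\cdot)\rangle_x},\qquad \bar\sigma_X=\sum\phi_{xx'}\ln\frac{\phi_{xx'}}{\phi_{x'x}},\qquad \Lambda(\lambda)=\sum\phi_{x'x}\ln\langle r_{xx'}^\lambda\rangle_x .\tag{19}$$
The ratio $r$ is the factor by which $Y$ enhances a transition of $X$. The quantities $\bar\sigma_X$, $\Lambda$ and $\overline{\mathcal T}=\sum\phi_{xx'}\langle r_{xx'}\ln r_{xx'}\rangle_x$ depend only on $w$ and $P$. We prove the following in Appendix D.

*Every such process satisfies*
$$\overline{\mathcal T}^\dagger\ \ge\ \sup_{\lambda\in\mathbb R}\Big[\lambda\big(\overline{\mathcal T}+\bar\sigma_X-\sigma_X\big)-\Lambda(\lambda)\Big].\tag{20}$$
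*Conversely, fix $w$ and $P$ satisfying the necessary stationarity condition $\sum_{x'}(\phi_{xx'}-\phi_{x'x})=0$. For every value of $\sigma_X$ at which the supremum is finite, some stationary Markov jump process with these $w$, $P$ and $\sigma_X$ attains equality.*

Since $\Lambda(1)=0$, the choice $\lambda=1$ gives the linear law $\sigma_X\ge\overline{\mathcal T}-\overline{\mathcal T}^\dagger+\bar\sigma_X$. It is thus one tangent to the optimal curve. Equation (7) has the same form as (20), with the Gaussian function $\Lambda(\lambda)=\lambda(\lambda-1)\overline{\mathcal T}$.

### B. The convertible fraction of the backward transfer entropy

For $K>1$, let $\lambda_K$ be the positive root of
$$K^\lambda-1=\lambda K\ln K.\tag{21}$$
It is unique and lies in $(1,2)$.

*If $r_{xx'}(y)\le K$ for all $(x,x')\in E$ and all $y$, then*
$$-\sigma_X\ \le\ \overline{\mathcal T}^\dagger/\lambda_K .\tag{22}$$
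*For each $K$ the constant is the smallest possible, even among stationary Markov processes with binary $X$ and $Y$.*

The proof is also in Appendix D. The fraction $1/\lambda_K$ is about $0.55$, $0.64$ and $0.76$ for $K=2$, $10$ and $1000$. It tends to the diffusive value $1/2$ as $K\to1$, and to $1$ as $K\to\infty$. Complete conversion therefore requires unbounded enhancement of the rates.

## V. Stationary Ornstein–Uhlenbeck process

Consider a non-degenerate stationary process $\dot{\mathbf Z}=-\mathbf A\mathbf Z+\boldsymbol\xi$ in two dimensions. Subtracting a multiple of $X$ from $Y$ changes neither $\sigma_X$ nor the TEs from $Y$ to $X$. After such a subtraction and a choice of units, the stationary covariance is the identity and
$$\mathbf A=\begin{pmatrix}1&-\alpha\\-\beta&\gamma\end{pmatrix},\qquad \mathbf D=\tfrac12(\mathbf A+\mathbf A^T),\qquad \gamma>\tfrac14(\alpha+\beta)^2 .$$
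Time reversal exchanges $\alpha$ and $\beta$. Thus $a=\alpha y$, $a^*=\beta y$ and $\bar\sigma_X=0$, and (5) gives
$$(\mathbf M+\mathbf S)\qquad\overline{\mathcal T}=\frac{\alpha^2}4,\qquad \overline{\mathcal T}^\dagger=\frac{\beta^2}4,\qquad \sigma_X=\frac{\alpha(\alpha-\beta)}2 .\tag{23}$$
So (8) is an equality for every such process, and (10) is an equality at $\beta=2\alpha$. For $\beta>\alpha>0$, the linear law overestimates $-\sigma_X$ by the factor $(\alpha+\beta)/2\alpha$, which can be arbitrarily large.

The multi-time-step rate is [4]
$$\mathcal T=\tfrac12\Big[\sqrt{A_{22}^2+A_{12}^2D_{YY}-2A_{22}A_{12}D_{XY}}-A_{22}+A_{12}D_{XY}\Big]$$
when $D=1$. Substituting the matrices above gives
$$(\mathbf M+\mathbf S)\qquad\mathcal T=\overline{\mathcal T}-m,\qquad \mathcal T^\dagger=\overline{\mathcal T}^\dagger-m,\qquad m=\tfrac14\big(\sqrt\gamma-\sqrt{\gamma-\alpha\beta}\big)^2 .\tag{24}$$
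For $\alpha,\beta>0$, varying $\gamma$ makes $m$ cover the interval $(0,\frac14\min\{\alpha^2,\beta^2\})$. Every positive triple $(\mathcal T,\mathcal T^\dagger,m)$ therefore occurs, with
$$\sigma_X=\mathcal T-\mathcal T^\dagger+\big(\sqrt{\mathcal T+m}-\sqrt{\mathcal T^\dagger+m}\big)^2 .\tag{25}$$
The last term vanishes as $m\to\infty$. Hence, at positive rates, the multi-time-step law $\sigma_X\ge\mathcal T-\mathcal T^\dagger$ of [4] cannot be improved by any function of $\mathcal T$ and $\mathcal T^\dagger$ alone.

## VI. Summary

We have found the optimal relation between the EP of a subsystem and its single-time-step backward TE, for regular diffusions with noise amplitude independent of the partner and for finite-state jump processes. The inequalities need neither a bipartite nor a Markov structure, and they fix the fraction of the backward TE that can be converted into negative EP. For smooth elliptic Markov diffusions we have also obtained fluctuation relations and treated noise amplitudes that depend on the partner.

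The optimality statements concern steady states and leave the dynamics of $Y$ unconstrained. The optimal law at fixed noise correlation, or at fixed dissipation in $Y$, remains to be found.

## Appendix A: Proof of inequality (7)

We use the Donsker–Varadhan inequality with a free multiplier. This device is familiar from fluctuation–response bounds [14], and a related optimization gives the square-root work bound of [15].

*1. A variational bound*

For random variables $U,V,V'$, let $\langle\cdot\rangle_\otimes$ refer to the law with the same $(U,V)$ and $(U,V')$ marginals under which $V$ and $V'$ are independent given $U$. For $\psi>0$, the Donsker–Varadhan inequality reads
$$I(V:V'|U)\ge\langle\ln\psi\rangle-\ln\langle\psi\rangle_\otimes .$$
To avoid exponential moments we take Catoni's function $\psi=1+g+g^2/2\ge\frac12$ [16]. The derivative of $\ln\psi-g$ with respect to $g$ is $-g^2/2\psi$, so $|\ln\psi-g|\le|g|^3/3$. If $\langle g\rangle_\otimes=0$, it follows that
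$$I(V:V'|U)\ \ge\ \langle g\rangle-\tfrac12\langle g^2\rangle_\otimes-\tfrac13\langle|g|^3\rangle .\tag{A1}$$

Put $\delta X=X_{t+h}-X_t$. By (R1) and (R2), it is $O(\sqrt h)$ in every $L^q$. On a torus we take the shortest displacement, which differs from the integral of (2) only with probability $O(h^k)$ for every $k$.

Let $u_t=\frac12D_t^{-1}a_t$, evaluated at $\mathbf Z_t$, and let $\Gamma_t=\langle u_tu_t^T\mid X_t\rangle$. Set $A=\frac14\|a_t\|^2=\langle\operatorname{tr}\Gamma_tD_t\rangle$. Since $\langle u_t|X_t\rangle=0$, Eq. (2) gives
$$\langle u_t\cdot\delta X\rangle=\int_t^{t+h}\langle u_t\cdot F_{t'}\rangle\,dt'=2Ah+o(h).\tag{A2}$$
By (R3), $\Gamma_{t+h}-\Gamma_t=O(\sqrt h)$ in every $L^q$. The Itô isometry then gives
$$\langle\delta X\cdot\Gamma_{t'}\delta X\rangle=2Ah+o(h)\qquad\text{for }t'=t\text{ and }t'=t+h.\tag{A3}$$

*2. The forward rate*

Apply (A1) to $(U,V,V')=(X_t,Y_t,X_{t+h})$ with $g=u_t\cdot\delta X$. Then $\langle g\rangle_\otimes=0$, $\langle g^2\rangle_\otimes=\langle\delta X\cdot\Gamma_t\delta X\rangle$ and $\langle|g|^3\rangle=O(h^{3/2})$. Hence $I_h\ge Ah+o(h)$.

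For the opposite bound, let $Q_x$ be the law at time $t+h$ of the diffusion started from $x$ at time $t$, with the same $D$ and the constant drift $\bar F_t(x)$. Its coefficients are Lipschitz. By Girsanov's theorem, adding an adapted term $\sqrt{2D}\,\theta$ to its drift produces a path law whose relative entropy is at most $\frac12\langle\int|\theta|^2dt\rangle$ (see [17]). Writing KL for relative entropy, we obtain
$$I_h\le\big\langle \mathrm{KL}\big(P(X_{t+h}\in\cdot\,|\mathbf Z_t)\,\|\,Q_{X_t}\big)\big\rangle\le\frac14\int_t^{t+h}\big\langle\big|D_{t'}^{-1/2}[F_{t'}-\bar F_t(X_t)]\big|^2\big\rangle dt'=Ah+o(h).$$
Therefore $\overline{\mathcal T}=A$.

*3. The entropy production*

By Itô's formula, $\partial_tp=-\nabla\cdot(p\bar v)$, so $d_tS_X=-\langle\bar v\cdot\nabla\ln p\rangle$. If $f$ is replaced by the smooth function $\bar f(x)$, the limit (3) equals $\langle\bar f\cdot\bar F+\operatorname{tr}(D\nabla\bar f)\rangle=\langle\bar f\cdot\bar v\rangle$. The integrations by parts are justified by (R3) and the moments of $X_t$.

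Since $\bar f-\nabla\ln p=D^{-1}\bar v$, these two contributions add up to $\bar\sigma_X$. As $f-\bar f=2u$, what remains is
$$\langle(u_t+u_{t+h})\cdot\delta X\rangle=(\sigma_X-\bar\sigma_X)h+o(h).\tag{A4}$$

*4. The backward rate*

Apply (A1) to $(X_{t+h},Y_{t+h},X_t)$ with $g=-\lambda u_{t+h}\cdot\delta X$. Again $\langle g\rangle_\otimes=0$ and $\langle|g|^3\rangle=O(h^{3/2})$. By (A2)–(A4),
$$\langle g\rangle=\lambda(2A+\bar\sigma_X-\sigma_X)h+o(h),\qquad \langle g^2\rangle_\otimes=2\lambda^2Ah+o(h).$$
Dividing by $h$ and letting $h\to0^+$ proves (7).

Under **M** the reversed process is also regular, and step 2, whose estimates are uniform in $t$, gives $\overline{\mathcal T}^\dagger=\frac14\|a^*\|^2$. Itô's formula turns (A4) into $\sigma_X-\bar\sigma_X=(a,v)=\frac12(a,a-a^*)$. This is (5).

## Appendix B: Optimality and fluctuation relations for diffusions

*1. Construction of the partner dynamics*

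Let $b(x,y)$ be any smooth vector field with $\bar b=0$. We construct a process with $a^*=b$.

The field $\theta=P[\frac12(a+b)-D\nabla_x\ln P(y|x)]$ has zero integral over $y$ for each $x$. Hence $\nabla_y^2\chi^i=\theta^i$ has a smooth solution on the torus. Set
$$D_{XY}^{ij}=P^{-1}\partial_{y_j}\chi^i,\qquad D_{YY}=\mathbb 1+D_{XY}^TD^{-1}D_{XY}.$$
The matrix $\mathbf D$ is positive definite because its Schur complement is the identity. Equation (11) gives $s=\frac12(a+b)$.

The current $J_X=Pv$ is now fixed, and $\int\nabla_x\cdot J_X\,dy=\nabla_x\cdot(p\bar v)=0$. We can thus solve $\nabla_y^2\zeta=-\nabla_x\cdot J_X$ and choose $F_Y$ so that the $Y$ current is $\nabla_y\zeta$. The total current is divergence free, so $P$ is stationary. Moreover $a^*=2s-a=b$.

Finally take $b=\lambda a+c$, with $\bar c=0$ and $(a,c)=0$. Such fields $c$ exist with any prescribed norm. By (5),
$$\sigma_X=\bar\sigma_X+2(1-\lambda)\overline{\mathcal T},\qquad \overline{\mathcal T}^\dagger=\lambda^2\overline{\mathcal T}+\tfrac14\|c\|^2 .$$
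These values fill the region (8), including when $\overline{\mathcal T}=0$.

*2. Proof of Eq. (14)*

Along the reversed process, $d^-X-F^*dt$ is a martingale increment with covariance $2D\,dt$. Since $F^*=\bar F^*+2Du^*$,
$$\mathcal E^*[\phi]-\tau^\dagger=\int(\phi-u^*)\cdot(d^-X-F^*dt)-\int(\phi-u^*)\cdot D(\phi-u^*)\,dt .$$
For smooth $\phi$ the integrands are bounded, so Novikov's criterion gives
$$\big\langle\exp(\mathcal E^*[\phi]-\tau^\dagger)\big\rangle=1.\tag{B1}$$

We have $\int u\cdot dX-\int u\cdot d^-X=2\int u\circ dX=\Sigma-\bar\Sigma$ and $\bar F-\bar F^*=2\bar v$. Therefore
$$\mathcal E^*[\lambda u]=\lambda(\tau+\bar\Sigma-\Sigma)-\lambda(\lambda-1)\mathcal A+2\lambda\int u\cdot\bar v\,dt .$$
With (B1), this proves (14) for the second choice of $R$.

For the first choice, put $\bar u=D^{-1}\bar v$. Converting to a Stratonovich integral and using $\bar F^*=-\bar v+p^{-1}\nabla\cdot(Dp)$, we get
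$$\mathcal E^*[\bar u]=-\int\bar u\circ dX-\int p^{-1}\nabla\cdot(pD\bar u)\,dt=-\int\bar u\circ dX+\int\partial_t\ln p\,dt=-\bar\Sigma .$$
Also $\mathcal E^*[\lambda u+\bar u]=\mathcal E^*[\lambda u]+\mathcal E^*[\bar u]-2\lambda\int u\cdot\bar v\,dt$. Taking $\phi=\lambda u+\bar u$ in (B1) completes the proof.

## Appendix C: Proof of Eq. (17)

*1. Short-time relative entropy*

Consider a diffusion started from $\mathbf z$, with drift $\mathbf B$ and uniformly positive definite $\mathbf D$, both smooth and bounded with all their derivatives. Let $B$ be the $X$ component of $\mathbf B$, and put $\epsilon=\sqrt h$. Let $q$ be the density of $\xi=\delta X/\epsilon$, and $\varphi$ the centered Gaussian density with covariance $2D$, where $D$ is evaluated at the starting point.

We use two classical estimates:
$$\Big|q-\varphi\Big(1+\sum_{k=1}^4\epsilon^k\pi_k\Big)\Big|\le C\epsilon^5(1+|\xi|)^{-n-3},\qquad C^{-1}e^{-C|\xi|^2}\le q\le C .\tag{C1}$$
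The first is Watanabe's expansion [18], applied to the bounded family of tempered distributions $(1+|\xi|)^{n+3}\delta_\xi$. The second follows by integrating Aronson's Gaussian bounds [19] over $y$. The $\pi_k$ are polynomials. Their coefficients and the constant $C$ are bounded uniformly in the starting point and time.

The term of order $\epsilon$ in the Itô–Taylor expansion of $\xi$ is $B$ plus a double Wiener integral that does not involve the drift. Hence
$$\pi_1=\tfrac12B\cdot D^{-1}\xi+H_3(\xi).\tag{C2}$$
Here $H_3$ is a Hermite polynomial of degree three, orthogonal under $\varphi$ to linear functions. It depends only on $\mathbf D$ and its spatial derivatives at the starting point.

Let $q'$ be another such density with the same $\varphi$, or let $q'=\varphi$. We claim that, uniformly,
$$\mathrm{KL}(q\|q')=\tfrac12h\int\varphi\,(\pi_1-\pi_1')^2\,d\xi+o(h).\tag{C3}$$
Write the integrand of the relative entropy as $q\ln(q/q')-q+q'\ge0$.

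Where $\varphi\ge\epsilon^3$, we have $|\xi|^2=O(|\ln\epsilon|)$, and (C1) gives $q/\varphi=1+\epsilon\pi_1+O(\epsilon^2|\ln\epsilon|^{C})$. The same holds for $q'$. By Taylor's formula, the integrand is $\frac12\epsilon^2\varphi(\pi_1-\pi_1')^2+\varphi\,o(\epsilon^2)$ there.

Where $\varphi<\epsilon^3$, the second estimate in (C1) bounds the integrand by a constant times $(1+|\xi|^2)(q+q')$. The first estimate and the inequality $\varphi\le\epsilon^{5/2}\varphi^{1/6}$ show that this region contributes $O(\epsilon^{5/2})$. This proves (C3).

*2. Short-time entropy*

The entropy of $X$ after a time $h$ is exactly
$$H=\tfrac12\ln\det(4\pi hD)+\frac1{4h}\langle\delta X\cdot D^{-1}\delta X\rangle-\mathrm{KL}(q\|\varphi).$$
Let $L$ be the generator. Two applications of Dynkin's formula give
$$\langle\delta X\cdot D^{-1}\delta X\rangle=2nh+h^2\big\{B\cdot D^{-1}B+2\widetilde\nabla\cdot B+\operatorname{tr}[D^{-1}(\partial_t+L)D]\big\}+O(h^3).$$
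By (C2) and (C3), $\mathrm{KL}(q\|\varphi)=\frac h4B\cdot D^{-1}B+\frac h2\int\varphi H_3^2+o(h)$. With $\ell=\ln\det D$, we obtain
$$H=\tfrac n2\ln(4\pi eh)+\tfrac12\ell+h\Big[\tfrac12\widetilde\nabla\cdot B+\tfrac14(\partial_t+\mathbf B\cdot\nabla)\ell+c\Big]+o(h).\tag{C4}$$
The function $c$ is bounded and continuous. It depends only on $\mathbf D$ and its spatial derivatives.

*3. Comparison of the two time directions*

By the chain rule for entropy,
$$I_h-I_h^\dagger=S_X(t+h)-S_X(t)+H(X_t|\mathbf Z_{t+h})-H(X_{t+h}|\mathbf Z_t).$$
Apply (C4) to the process started at time $t$, and to the reversed process started at time $t+h$. For the latter, $\mathbf B=\mathbf F-2\mathbf v$ is bounded and smooth by assumption, and $\partial_t$ changes sign.

The terms in $c$ cancel to order $h$. So do those in $\ell$, because $d_t\langle\ell\rangle=\langle(\partial_t+\mathbf v\cdot\nabla)\ell\rangle$. There remains
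$$H(X_t|\mathbf Z_{t+h})-H(X_{t+h}|\mathbf Z_t)=-h\langle\widetilde\nabla\cdot v\rangle+o(h)=h\,(v,\,s+D\nabla\ln p)+o(h),\tag{C5}$$
where the last step is an integration by parts. Since $d_tS_X=-(v,D\nabla\ln p)$, we get $\Delta=(v,s)$.

The average in (16) equals the left side of (C5) plus the mean relative entropy of $P(X_t|\mathbf Z_{t+h})$ with respect to $P^R$. These two laws come from diffusions with the same $\mathbf D$ and with drifts differing by $2\mathbf v$. By (C2) and (C3), the extra term is $h\|v\|^2+o(h)$. Hence $\sigma_X=\Delta+\|v\|^2$.

Finally, the definition of $v$ can be rewritten as $v+s+D\nabla\ln p=F-\widetilde\nabla\cdot D$. This gives the formula for $\sigma_X^B$.

## Appendix D: Proofs for jump processes

*1. Proof of inequality (20)*

Just before a jump $x\to x'$, the law of $Y$ is $r_{xx'}(y)P(y|x)$. Just after a jump $x'\to x$, it is $r^*_{xx'}(y)P(y|x)$, where
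$$r^*_{xx'}(y)=\frac{\sum_{y'}\Phi((x',y'),(x,y))}{\phi_{x'x}P(y|x)} .$$
Now $I_h$ is the mean relative entropy of $P(Y_t|X_t,X_{t+h})$ with respect to $P(Y_t|X_t)$. When $X_{t+h}=X_t$, these two laws differ by $O(h)$ and contribute $O(h^2)$. Pairs outside $E$ contribute $o(h)$. The same holds for $I_h^\dagger$. Omitting the indices $xx'$ on $r$ and $r^*$, we therefore have
$$\overline{\mathcal T}=\sum\phi_{xx'}\langle r\ln r\rangle_x,\qquad \overline{\mathcal T}^\dagger=\sum\phi_{x'x}\langle r^*\ln r^*\rangle_x .$$

Insert $w=r\,\phi_{xx'}/p(x)$ in (18) and add $d_tS_X=\sum\phi_{xx'}\ln[p(x)/p(x')]$. This gives
$$\overline{\mathcal T}+\bar\sigma_X-\sigma_X=\sum\phi_{x'x}\langle r^*\ln r\rangle_x .\tag{D1}$$
With $r^{(\lambda)}=r^\lambda/\langle r^\lambda\rangle_x$, it follows that
$$\overline{\mathcal T}^\dagger-\lambda(\overline{\mathcal T}+\bar\sigma_X-\sigma_X)+\Lambda(\lambda)=\sum\phi_{x'x}\Big\langle r^*\ln\frac{r^*}{r^{(\lambda)}}\Big\rangle_x .\tag{D2}$$
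The right side is a sum of relative entropies, which proves (20).

*2. Optimality*

Every family $r^*\ge0$ with $\langle r^*\rangle_x=1$ can be realized. For $(x,x')\in E$, set
$$\Phi((x',y'),(x,y))=P(x',y')\,w(x|x',y')\,P(y|x)\,r^*_{xx'}(y).$$
This reproduces both $w$ and $r^*$.

Let $b(x,y)$ be the net flux into $(x,y)$ due to these jumps. The stationarity condition says that $\sum_yb(x,y)=0$. If $Y$ has $N$ states, add the fluxes $\Phi((x,y),(x,y'))=c+b(x,y)/N$ for $y'\ne y$, with $c$ large enough to make them positive. Their net flux out of $(x,y)$ is $b(x,y)$. Hence $P$ is stationary for the Markov rates $\Phi(\mathbf z,\mathbf z')/P(\mathbf z)$.

For $r^*=r^{(\lambda)}$, the right side of (D2) vanishes and (D1) equals $\Lambda'(\lambda)$. The supremum in (20) is finite exactly when (D1) lies in $[\Lambda'(-\infty),\Lambda'(+\infty)]$. The endpoints are attained with $r^*=\lim_{\lambda\to\pm\infty}r^{(\lambda)}$, by continuity of the Legendre transform on this interval.

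*3. Proof of inequality (22)*

The function $(K^\lambda-1)/(\lambda\ln K)$ increases with $\lambda>0$. It is less than $K$ at $\lambda=1$, and equals $K\sinh(\ln K)/\ln K>K$ at $\lambda=2$. So $\lambda=\lambda_K$ is unique and lies in $(1,2)$.

We first show that
$$r^\lambda\le1+\lambda r\ln r\qquad(0<r\le K).\tag{D3}$$
With $r=e^\kappa$, this says that $G(\kappa)=e^{(\lambda-1)\kappa}-e^{-\kappa}-\lambda\kappa$ is non-positive for $\kappa\le\ln K$. The derivative $G'$ is strictly convex, with $G'(0)=0$ and $G''(0)=\lambda(\lambda-2)<0$. So $G$ increases up to $G(0)=0$, then decreases, then increases. Since $G(\ln K)=0$, (D3) follows.

Put $d=\langle r\ln r\rangle_x\ge0$. Then $\langle r^\lambda\rangle_x\le1+\lambda d\le(1+d)^\lambda$. Using $\ln z\le z-1$, we also have
$$\phi_{x'x}\ln(1+d)\le\phi_{x'x}\ln\frac{\phi_{x'x}}{\phi_{xx'}}+\phi_{xx'}(1+d)-\phi_{x'x}.$$
Summing over $E$ gives $\Lambda(\lambda)\le\lambda(\bar\sigma_X+\overline{\mathcal T})$. Inserting this in (20) proves (22).

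For sharpness, take binary $X$ and $Y$ with $p(x)=\phi_{xx'}=\frac12$ and $P(y=1|x)=\varepsilon$. On both transitions let $r(1)=K$ and $r(0)=(1-\varepsilon K)/(1-\varepsilon)$. Use the process of step 2 with $r^*=r^{(\lambda)}$.

Here $\bar\sigma_X=0$. Inequality (D3) is an equality at $r(1)$, and holds with an error $O(\varepsilon^2)$ at $r(0)$. Hence $\Lambda(\lambda)=\lambda\overline{\mathcal T}+O(\varepsilon^2)$, and (D2) gives $-\lambda\sigma_X=\overline{\mathcal T}^\dagger+O(\varepsilon^2)$. On the other hand,
$$\overline{\mathcal T}^\dagger=\varepsilon\,(K^\lambda\ln K^\lambda-K^\lambda+1)+O(\varepsilon^2),$$
with a positive leading coefficient. Therefore $-\sigma_X/\overline{\mathcal T}^\dagger\to1/\lambda_K$ as $\varepsilon\to0$.
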